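# A SHORT PROOF OF JEONG'S CONVERGENCE THEOREM FOR A SYSTEM OF GENERALIZED EQUILIBRIUM PROBLEMS, A SPLIT EQUILIBRIUM PROBLEM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong proved that a viscosity-type iteration in Hilbert spaces converges strongly to a common solution, assumed to exist, of a system of generalized equilibrium problems, a split equilibrium problem and finitely many nonexpansive fixed point problems. We give a short proof of this theorem. After a telescoping sum, convergence is read off from one inequality for the unsquared distance to the solution. The proof needs no preliminary boundedness or asymptotic regularity of the iterates, no lemma on real sequences and no division into cases. As in the original statement, the iterates are understood to stay in the domain of the viscosity mapping. Several of the original hypotheses are not used.

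*Mathematics Subject Classification:* 47H09, 47H10, 47J25, 49J40.

*Key words and phrases:* viscosity approximation; inverse strongly monotone mapping; split equilibrium problem; strong convergence.

## 1. Introduction

Throughout, $C$ and $K$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. The remaining terminology is recalled in Section 2.

For bifunctions $F_1,F_2:C\times C\to\mathbb R$, mappings $B_1,B_2:C\to H_1$ and numbers $\mu_1,\mu_2>0$, Ceng and Yao [7] studied the following system for a pair $(x,y)\in C\times C$:

$$
\begin{cases}
F_1(x,v)+\langle B_1y,v-x\rangle+\frac1{\mu_1}\langle x-y,v-x\rangle\ge0, & \forall v\in C,\\
F_2(y,v)+\langle B_2x,v-y\rangle+\frac1{\mu_2}\langle y-x,v-y\rangle\ge0, & \forall v\in C.
\end{cases}\tag{1.1}
$$

We write $\Omega$ for the set of first components $x$ of its solutions.

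For $\Theta:K\times K\to\mathbb R$, let $EP(\Theta)$ consist of those $u\in K$ with $\Theta(u,v)\ge0$ for all $v\in K$. Given a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem asks for a point of

$$
\Lambda=\{x\in C: Ax\in EP(\Theta)\}.\tag{1.2}
$$

In 2016, Jeong [9] treated both problems together with the fixed point problems of mappings $T_1,\dots,T_N$. The scheme combines the viscosity method of Moudafi [11] with the hybrid steepest descent method of Yamada [16]:

$$
\begin{cases}
z_n=P_C\big(x_n-\delta A^*(I-T^\Theta_{r_n})Ax_n\big),\\
w_n=T_N^n\cdots T_1^nQz_n,\\
x_{n+1}=\alpha_n\rho Vx_n+\beta_nx_n+(1-\beta_n)w_n-\alpha_n\mu Fw_n,\qquad n\ge1.
\end{cases}\tag{1.3}
$$

Here $T^\Phi_r$ is the resolvent of a bifunction $\Phi$, and

$$
Q=T^{F_1}_{\mu_1}(I-\mu_1B_1)T^{F_2}_{\mu_2}(I-\mu_2B_2),\qquad T_i^n=(1-\sigma_n^i)I+\sigma_n^iT_i .
$$

The data are subject to the following hypotheses.

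- **(H1)** $F_1,F_2,\Theta$ satisfy Assumption 2.1. Also $\delta>0$ and $\delta L<1$, where $L=\|A\|^2$ is the spectral radius of $A^*A$.
- **(H2)** For $i=1,2$, $B_i$ is $\gamma_i$-inverse strongly monotone and $0<\mu_i<2\gamma_i$.
- **(H3)** Each $T_i:C\to C$ is nonexpansive, and $0<\zeta_1<\sigma_n^i<\zeta_2<1$ for all $i,n$.
- **(H4)** $F:C\to H_1$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, and $V:D\to H_1$ is $\sigma$-Lipschitz, where $C\subseteq D\subseteq H_1$. Moreover, $0<\mu<2\eta/\kappa^2$ and $0<\rho\sigma<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- **(H5)** $\Gamma:=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\Omega\cap\Lambda$ is nonempty.

**Theorem 1.1** ([9, Theorem 3.1]). *Assume* (H1)–(H5), *with $D=C$, with $F$ and $V$ taking values in $C$, and with $\Theta$ upper semicontinuous in its first variable. Let $\alpha_n,\beta_n\in(0,1)$ and $r_n\in(0,2\zeta)$, for some $\zeta>0$, satisfy*

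(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $0<\liminf r_n\le\limsup r_n<2\zeta$ *and* $r_{n+1}-r_n\to0$;

(iv) $\sigma^i_{n+1}-\sigma^i_n\to0$ *for each $i$.*

*Then every sequence $\{x_n\}\subset C$ obeying* (1.3) *converges strongly to $x^*=P_\Gamma(I-\mu F+\rho V)x^*$, the only point of $\Gamma$ with*

$$
\langle(\mu F-\rho V)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Gamma.\tag{1.4}
$$

The requirement $x_n\in C$ is implicit in [9], since $Vx_n$ is otherwise undefined; see Remark 3.1(c). The proof in [9] quotes nine lemmas. It shows that $\{x_n\}$ is bounded, obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki [14], estimates the residuals one after another, and ends with a lemma of Xu [16].

A shorter method is known for iterations of this kind. General theories for sequences of mappings were developed by Aoyama and Kohsaka [1], Cegielski, Reich and Zalas [6], and Aoyama and Toyoda [2]. Recently, Sulaver [13] gave a direct treatment of a related scheme involving an equilibrium problem, two coupled variational inequalities and a family of nonexpansive mappings. These results are not stated for (1.3), but their method is the simplest earlier approach to Theorem 1.1 that we know.

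In [2, Lemma 3.3] and [13, Theorem 4.3], once the mappings have been analysed, the convergence proof has four parts:

1. an induction showing that the iterates are bounded;
2. an estimate of how much the mappings reduce the distance to the solution;
3. a separate recursion for the squared distance;
4. two closing arguments, one at the indices where the distance increases, following Maingé [10], and one by Xu's lemma or its proof.

The two closing arguments are often packaged in a lemma of Saejung and Yotkaew [12].

In this paper, these four parts are replaced by one inequality, (3.3), used once along one subsequence. Apart from elementary Hilbert space facts and the contraction principle, we quote only the existence of resolvents, without which (1.3) cannot be written down.

## 2. Preliminaries

In this section, $H$ is any real Hilbert space and $E\subseteq H$ is nonempty, closed and convex. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Recall that bounded sequences have weakly convergent subsequences, that weakly convergent sequences are bounded, and that $E$ is weakly closed. The metric projection $u=P_Ex$ is characterized by

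$$
u\in E\quad\text{and}\quad\langle x-u,v-u\rangle\le0,\quad\forall v\in E.\tag{2.1}
$$

**Definition 2.1.** Let $\kappa,\eta,\gamma>0$. A mapping $M:E\to H$ is

1. *$\kappa$-Lipschitz* if $\|Mx-My\|\le\kappa\|x-y\|$, and *nonexpansive* if this holds with $\kappa=1$;
2. *$\eta$-strongly monotone* if $\langle Mx-My,x-y\rangle\ge\eta\|x-y\|^2$;
3. *$\gamma$-inverse strongly monotone* (*$\gamma$-ism*) if $\langle Mx-My,x-y\rangle\ge\gamma\|Mx-My\|^2$.

Each inequality is required for all $x,y\in E$.

The three lemmas below are classical (see [3, 8]), and the second contains Browder's demiclosedness principle. We include their proofs.

**Lemma 2.1.** *Let $M:E\to H$, $t,\gamma>0$ and $R=I-tM$. Then $M$ is $\gamma$-ism if and only if*

$$
t(2\gamma-t)\|Mx-My\|^2\le\|x-y\|^2-\|Rx-Ry\|^2,\quad\forall x,y\in E.\tag{2.2}
$$

*In particular, $R$ is nonexpansive if $M$ is $\gamma$-ism and $t\le2\gamma$, and $I-T$ is $\frac12$-ism if $T$ is nonexpansive.*

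*Proof.* The right side minus the left side equals $2t\big(\langle Mx-My,x-y\rangle-\gamma\|Mx-My\|^2\big)$. For the last assertion, take $t=1$ and $\gamma=\frac12$. □

**Lemma 2.2.** *Let $T:E\to H$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $u_n\in E$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in\mathrm{Fix}(T)$.*

*Proof.* The mapping $M=I-T$ is $\frac12$-ism. So a point $u\in E$ is fixed by $T$ if and only if $\frac12\|My\|^2\le\langle My,y-u\rangle$ for all $y\in E$ (for "if", take $y=u$). These conditions on $u$ define a closed convex set. In the second assertion, $u\in E$ and $\frac12\|Mu_n-Mu\|^2\le\langle Mu_n-Mu,u_n-u\rangle\to0$, so $Mu=0$. □

**Assumption 2.1.** The bifunction $\Phi:E\times E\to\mathbb R$ satisfies, for all $x,y,z\in E$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

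(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

By a theorem of Blum and Oettli [4] (see also [8]), under Assumption 2.1 there is, for every $x\in H$ and $r>0$, a point $u\in E$ such that

$$
\Phi(u,v)\ge\Big\langle\frac{x-u}{r},\,v-u\Big\rangle,\quad\forall v\in E.\tag{2.3}
$$

The *resolvent* is defined by $T_r^\Phi x=u$. For $\Phi=0$ it is $P_E$.

**Lemma 2.3.** *Under Assumption 2.1, the point $u=T^\Phi_rx$ is unique, $I-T_r^\Phi$ is $1$-ism (so $T_r^\Phi$ is nonexpansive), $\mathrm{Fix}(T_r^\Phi)=EP(\Phi)$, and*

$$
T_1^\Phi\Big(u+\frac{x-u}{r}\Big)=u.\tag{2.4}
$$

*Proof.* Let $u,u'$ solve (2.3) for $x,x'$, and put $k=(x-u)-(x'-u')$. Test the two inequalities at $u'$ and $u$ respectively, add them, and use (A2). This gives $\langle k,u-u'\rangle\ge0$, that is, $\langle k,x-x'\rangle\ge\|k\|^2$. Uniqueness (take $x=x'$) and the $1$-ism property follow. Putting $x=u$ in (2.3) identifies the fixed points. Finally, (2.4) holds because (2.3) involves $x$ and $r$ only through $(x-u)/r$. □

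## 3. Main results

**Theorem 3.1.** *Assume* (H1)–(H5). *Let $\alpha_n>0$, $\beta_n\in[0,1)$ and $r_n>0$ satisfy*

$$
\text{(C1)}\ \ \sum_{n=1}^\infty\alpha_n=\infty,\qquad
\text{(C2)}\ \ \frac{\alpha_n}{1-\beta_n}\to0,\qquad
\text{(C3)}\ \ \liminf_{n\to\infty}r_n>0 .
$$

*Then* (1.4) *has exactly one solution $x^*\in\Gamma$. It satisfies $x^*=P_\Gamma(I-\mu F+\rho V)x^*$, and every sequence $\{x_n\}\subset D$ obeying* (1.3) *converges strongly to it.*

*Proof.* **Step 1.** *The point $x^*$ exists and is unique.*

By (2.3), the two lines of (1.1) say that $x=T^{F_1}_{\mu_1}(y-\mu_1B_1y)$ and $y=T^{F_2}_{\mu_2}(x-\mu_2B_2x)$. Hence $\Omega=\mathrm{Fix}(Q)$. Also $\Lambda=C\cap A^{-1}(\mathrm{Fix}(T_1^\Theta))$. The mappings $Q$ and $T_1^\Theta$ are nonexpansive by Lemmas 2.1 and 2.3, so $\Gamma$ is closed and convex by Lemma 2.2.

Put $G=I-\mu F$ and $\theta=\tau-\rho\sigma\in(0,1)$. For $x,y\in C$,

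$$
\|Gx-Gy\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2 .
$$

Thus $P_\Gamma(G+\rho V)$ is a $(1-\theta)$-contraction of $\Gamma$ and has a unique fixed point $x^*$. By (2.1), its fixed points are exactly the solutions of (1.4).

From now on we write

$$
g=(\mu F-\rho V)x^*,\qquad d_n=\|x_n-x^*\|,\qquad \Delta_n=d_n-\|w_n-x^*\| .
$$

**Step 2.** *We have $\Delta_n\ge0$. If $\Delta_n\to0$ and $x_n\rightharpoonup q$ along a subsequence, then $w_n-x_n\to0$ along it, and $q\in\Gamma$.*

The point $w_n$ is obtained from $x_n$ by applying $N+6$ mappings in turn. Each has the form $I-tM$ with $M$ a $\gamma$-ism mapping:

| $j$ | $M$ | $t$ | $\gamma$ |
|---|---|---|---|
| $1$ | $A^*(I-T^\Theta_{r_n})A$ | $\delta$ | $\delta$ |
| $2$ | $I-P_C$ | $1$ | $1$ |
| $3$ | $B_2$ | $\mu_2$ | $\gamma_2$ |
| $4$ | $I-T^{F_2}_{\mu_2}$ | $1$ | $1$ |
| $5$ | $B_1$ | $\mu_1$ | $\gamma_1$ |
| $6$ | $I-T^{F_1}_{\mu_1}$ | $1$ | $1$ |
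| $6+i$, $1\le i\le N$ | $I-T_i$ | $\sigma_n^i$ | $1/2$ |

Only the first row needs checking. If $k=(I-T^\Theta_{r_n})Ax-(I-T^\Theta_{r_n})Ay$, then Lemma 2.3 and (H1) give

$$
\langle A^*k,x-y\rangle=\langle k,Ax-Ay\rangle\ge\|k\|^2\ge\delta\|A^*k\|^2.\tag{3.1}
$$

By (H1)–(H3), the numbers $t$ are bounded, and $t(2\gamma-t)\ge c$ for some $c>0$ independent of $j$ and $n$.

Let $u_n^j$ and $p^j$ be the images of $x_n$ and $x^*$ under the first $j$ mappings. Thus $u_n^0=x_n$, $u_n^2=z_n$, $u_n^6=Qz_n$ and $u_n^{N+6}=w_n$. Since $x^*\in\Gamma$, the points $p^j$ do not depend on $n$, and $p^j=x^*$ for $j\notin\{3,4,5\}$. With $M$ from row $j$, put $b_n^j=Mu_n^{j-1}-Mp^{j-1}$. Adding (2.2) over the rows gives

$$
c\sum_{j=1}^{N+6}\|b_n^j\|^2\le d_n^2-\|w_n-x^*\|^2=2d_n\Delta_n-\Delta_n^2.\tag{3.2}
$$

In particular $\|w_n-x^*\|\le d_n$, that is, $\Delta_n\ge0$.

Now take limits along the given subsequence. There $d_n$ is bounded, so $b_n^j\to0$ for every $j$ by (3.2). Since $u_n^j-p^j=u_n^{j-1}-p^{j-1}-tb_n^j$, it follows that

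$$
u_n^j-x_n\to0\quad\text{and}\quad u_n^j\rightharpoonup q\qquad\text{for } j\notin\{3,4,5\}.
$$

This includes $w_n-x_n\to0$. Three applications of Lemma 2.2 now show that $q\in\Gamma$.

- We have $(I-Q)u_n^2=u_n^2-u_n^6\to0$, so $q\in\mathrm{Fix}(Q)=\Omega\subseteq C$.
- We have $(I-T_i)u_n^{5+i}=b_n^{6+i}\to0$, so $q\in\mathrm{Fix}(T_i)$ for each $i$.
- Put $e_n=(I-T^\Theta_{r_n})Ax_n$. By (3.1), $\|e_n\|^2\le\langle b_n^1,x_n-x^*\rangle\to0$. By (C3), $v_n:=Ax_n-e_n+e_n/r_n\rightharpoonup Aq$, and (2.4) gives $(I-T_1^\Theta)v_n=e_n/r_n\to0$. So $Aq\in\mathrm{Fix}(T_1^\Theta)$ and $q\in\Lambda$.

**Step 3.** *$x_n\to x^*$.*

Put $\lambda_n=1-\beta_n-\alpha_n$. By (C2), $\alpha_n\to0$ and $\lambda_n/\alpha_n\to\infty$. We consider only $n$ so large that $\lambda_n>0$. The last line of (1.3) can be written as

$$
x_{n+1}-x^*+\alpha_ng=\alpha_n\rho(Vx_n-Vx^*)+\beta_n(x_n-x^*)+\lambda_n(w_n-x^*)+\alpha_n(Gw_n-Gx^*).
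$$

The four terms on the right have norms at most $\alpha_n\rho\sigma d_n$, $\beta_nd_n$, $\lambda_n(d_n-\Delta_n)$ and $\alpha_n(1-\tau)d_n$. Therefore

$$
\|x_{n+1}-x^*+\alpha_ng\|\le(1-\theta\alpha_n)d_n-\lambda_n\Delta_n.\tag{3.3}
$$

Fix $\varepsilon>0$. We claim that, from some index $n_0$ on,

$$
d_{n+1}\le\max\big\{\varepsilon,\ (1-\tfrac12\theta\alpha_n)d_n\big\}.\tag{3.4}
$$

Suppose that (3.4) fails for all $n$ in an infinite set $J$, and let $n\in J$. Pairing with the unit vector $(x_{n+1}-x^*)/d_{n+1}$ shows that the left side of (3.3) is at least $d_{n+1}+\alpha_n\langle g,x_{n+1}-x^*\rangle/d_{n+1}$. Using $d_{n+1}>(1-\frac12\theta\alpha_n)d_n$ and dividing by $\alpha_n$, we get

$$
\frac\theta2\,d_n+\frac{\lambda_n}{\alpha_n}\,\Delta_n\ \le\ \frac{\langle g,x^*-x_{n+1}\rangle}{d_{n+1}}\ \le\ \|g\|,\qquad n\in J.\tag{3.5}
$$

Both terms on the left are nonnegative. So, along $J$, the points $x_n$ are bounded and $\Delta_n\to0$. After shrinking $J$, we may assume that $x_n\rightharpoonup q$ along $J$. By Step 2, $q\in\Gamma$ and $w_n-x_n\to0$ along $J$. Since $V$ and $F$ are bounded on bounded sets,

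$$
x_{n+1}-x_n=(1-\beta_n)(w_n-x_n)+\alpha_n(\rho Vx_n-\mu Fw_n)\to0\quad\text{along }J.
$$

The numerator of the middle term of (3.5) therefore tends to $\langle g,x^*-q\rangle$, which is at most $0$ by (1.4). Its denominator exceeds $\varepsilon$. Hence (3.5) forces $d_n\to0$, and then $d_{n+1}\to0$, along $J$. This contradicts $d_{n+1}>\varepsilon$ and proves (3.4).

Iterating (3.4) gives

$$
d_{n+1}\le\max\Big\{\varepsilon,\ d_{n_0}\prod_{k=n_0}^n(1-\tfrac12\theta\alpha_k)\Big\},\qquad n\ge n_0 .
$$

The product tends to $0$ by (C1), so $d_n\le\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. □

**Corollary 3.1.** *Theorem 1.1 holds. It remains true if the upper semicontinuity of $\Theta$ and condition* (iv) *are deleted,* (ii) *is reduced to $\limsup\beta_n<1$, and* (iii) *is reduced to $\liminf r_n>0$.*

*Proof.* Condition (i) and $\limsup\beta_n<1$ imply (C1) and (C2). Apply Theorem 3.1 with $D=C$. □

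The next example shows that none of (C1)–(C3) can be deleted from Theorem 3.1.

**Example 3.1.** Let $H_1=H_2=C=K=D=\mathbb R$ and $N=1$. Take $A=F=T_1=I$, $F_1=F_2=0$, $B_1=B_2=0$, $V\equiv1$ and $\Theta(x,y)=x(y-x)$. Take $\delta=\sigma=\sigma_n^1=\frac12$ and $\kappa=\eta=\mu=\rho=\mu_i=\gamma_i=1$. Then (H1)–(H5) hold, $\Gamma=\{0\}$ and $T_r^\Theta x=x/(1+r)$. With $\lambda_n=1-\beta_n-\alpha_n$ and $s_n=r_n/(2+2r_n)$, the scheme reads

$$
x_{n+1}=\alpha_n+\beta_nx_n+\lambda_n(1-s_n)x_n .
$$

Start from $x_1=\frac12$.

- If $\alpha_n=4^{-n}$, $\beta_n=1-2^{-n}$ and $r_n=1$, only (C1) fails. Here $x_n\ge\frac12\prod_{k\ge1}(1-2^{-k})>0$.
- If $\alpha_n=1/(n+5)$, $\beta_n=1-5\alpha_n$ and $r_n=1$, only (C2) fails. Here $\lambda_ns_n=\alpha_n$, so $x_n\equiv\frac12$.
- If $\alpha_n=1/(4n+4)$, $\beta_n=\frac12-\alpha_n$ and $r_n=1/n$, only (C3) fails. Again $\lambda_ns_n=\alpha_n$ and $x_n\equiv\frac12$.

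**Remark 3.1.** (a) Steps 1 and 2 use known ideas. The conclusion of Step 2 combines a form of the strong nonexpansiveness of Bruck and Reich [5] with the property called condition (Z) in [1] and weak regularity in [6]. Telescoping estimates like (3.2) appear in [6, Fact 2.8] and [13, Lemma 2.2]. The resolvent identity (2.4) is used to handle varying $r_n$ in [13, Lemma 2.1 and Theorem 4.2]. That conditions on successive differences of the parameters can be dropped is also familiar from [2, 13].

(b) The simplification over [2, 13] lies in Step 3. Examining the indices where the distance fails to decrease is Maingé's idea [10]. The unsquared quantity $\Delta_n$ is used in [2], and the final product is the one in the usual proof of Xu's lemma [16].

What we have not found elsewhere is the following combination. Both $\alpha_ng$ and $\Delta_n$ are kept in the single unsquared inequality (3.3), and the exceptional indices are defined by the failure of (3.4). Then (3.5) yields boundedness, $\Delta_n\to0$ and the contradiction, at the only indices where they are needed. Monotone and nonmonotone behaviour of $\{d_n\}$ need not be distinguished.

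(c) The hypotheses of Theorem 1.1 do not by themselves keep the iterates in $C$. For instance, take $C=[1,\infty)$, $F=I$, $V\equiv1$, $\mu=1$ and $\rho=\frac12$, with zero bifunctions, $B_i=0$, $A=T_i=I$ and $K=\mathbb R$. Then $x_1=1$ gives $x_2=1-\alpha_1/2\notin C$.

Theorem 3.1 with $D=C$ covers every case in which the sequence of [9] is defined. One may also replace $V$ by $VP_C$ and take $D=H_1$. The iteration is then defined from every starting point, agrees with the original one as long as the latter is defined, and converges to the same $x^*$.
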